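# Sharp Convergence Rates for Randomized and Greedy Relaxation Schemes Within and Beyond Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer and Szyld proved identical convergence bounds for randomized and greedy relaxation when a weighted $\ell_1$-norm of the iteration matrix is less than one. We improve their theorem in two respects. Under its own hypothesis, we determine the best convergence factor that any pick rule can guarantee in terms of the column sums, and we give a greedy rule which attains it. For under-relaxed iterations we then show that no margin of dominance is needed. If $\kappa$ bounds the inverse of the preconditioned $n\times n$ matrix, both schemes gain a digit in $O(n\kappa^2)$ relaxations, and for real systems the greedy scheme needs only $O(n\kappa)$. The column sums may even exceed one by amounts of order $1/\kappa^2$ and $1/\kappa$, respectively. Examples show that these orders are best possible. They include real systems on which Gauss-Southwell converges while uniformly randomized Gauss-Seidel diverges in expectation.

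## 1 Introduction

Relaxation methods of Gauss-Seidel type solve a nonsingular linear system
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad n\ge2,$$
by correcting one unknown at a time; see, e.g., [16]. The unknown can be chosen cyclically, at random, or greedily according to the size of the residual.

For Hermitian positive definite $A$, rates for the randomized and greedy choices were obtained in [9, 12]. The advantage of the greedy choice for strongly convex problems is studied in [14]. The recent analyses of asynchronous and residual-weighted variants in [4, 5] also assume positive definiteness.

For non-Hermitian matrices, our point of departure is the theorem of Frommer and Szyld [8], restated as Theorem 1 below. It requires strict generalized diagonal dominance, and its rate tends to zero with the margin of dominance, however well conditioned $A$ may be. It also gives the same bound for both methods, although the greedy one was faster in all experiments in [8].

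Several related results do without strict dominance. Convergence criteria for cyclic Gauss-Seidel are given in [17]. Damped Jacobi is analyzed in [11] through its one-step contraction in an $\ell_p$-norm. Randomized coordinate updates for maps which are nonexpansive in a Hilbert norm are treated in [6, 10, 15]. Relaxation for the stationary distribution of a Markov chain is studied in [1] and, for nearly reversible chains, in [2]. To our knowledge, neither the optimal greedy factor nor the $\ell_1$-bounds below have appeared before.

Let $A=M-N$ be a splitting with $M$ nonsingular, and put $H=M^{-1}N$, $c=M^{-1}b$ and $K=I-H$. With $x^*=A^{-1}b$, the preconditioned residual of an iterate $x^k$ is $\hat r^k=c-Kx^k=K(x^*-x^k)$. A *relaxation* of component $i$ with parameter $\omega\in(0,1]$ is the update
$$x^{k+1}=x^k+\omega\hat r^k_ie_i,\qquad \hat r^{k+1}=\hat r^k-\omega\hat r_i^kKe_i, \tag{1}$$
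where $e_i$ is the $i$th unit vector. We consider the two schemes of [8].

**Algorithm 1** (randomized relaxation). Fix probabilities $p_1,\dots,p_n>0$. For $k=0,1,\dots$, draw $i$ with probability $p_i$, independently of the past, and perform (1).

**Algorithm 2** (greedy relaxation). Fix weights $\beta_1,\dots,\beta_n>0$. For $k=0,1,\dots$, take any $i$ with $\beta_i|\hat r^k_i|=\max_j\beta_j|\hat r^k_j|$, and perform (1).

When $M$ is the diagonal of $A$, these are randomized Gauss-Seidel and Gauss-Southwell. The table summarizes our results for uniform probabilities and weights. In it, $\rho=\|H\|_1$, $\kappa=\max\{1,\|K^{-1}\|_1,\|K^{-1}\|_\infty\}$, and $c_0>0$ is an absolute constant.

| Scheme | Hypothesis | Order of relaxations per digit |
|---|---|---|
| both, $\omega=1$, from [8] | $\rho<1$ | $n/(1-\rho)$ |
| greedy, $\omega=1$ | $\rho<1$ | $n/\log(1/\rho)$ |
| both, $\omega=1/2$ | $\rho\le1+c_0/\kappa^2$ | $n\kappa^2$ |
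| greedy, real data, $\omega=1/2$ | $\rho\le1+c_0/\kappa$ | $n\kappa$ |

Section 2 treats the setting of [8]. Section 3 contains the main theorem, which gives the last two rows. In Section 4 we specialize to the Jacobi splitting and show by examples that the orders cannot be improved.

## 2 The contractive case

For positive vectors $u$ and $\beta$ we write $\|x\|_{1,u}=\sum_ju_j|x_j|$ and $\|x\|_{\infty,\beta}=\max_j\beta_j|x_j|$, and we use the same symbols for the operator norms. Absolute values and inequalities for vectors and matrices are meant entrywise, and $\mathbf 1$ is the vector of all ones. Put
$$\rho_j=\frac1{u_j}\sum_{i=1}^nu_i|h_{ij}|,\qquad \pi_j=\frac{u_j/\beta_j}{\sum_\ell u_\ell/\beta_\ell},$$
so that $\|H\|_{1,u}=\max_j\rho_j$.

With $U=\operatorname{diag}(u)$, the substitution $x\to Ux$, $H\to UHU^{-1}$, $\beta_j\to\beta_j/u_j$ preserves both algorithms, as well as $\rho_j$ and $\pi_j$. In proofs we may therefore assume $u=\mathbf 1$. The greedy pick $i$ then maximizes $|\hat r^k_j|/\pi_j$, and so
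$$|\hat r^k_i|\ge\pi_i\|\hat r^k\|_1. \tag{2}$$

In this section $\omega=1$. We first recall the known result.

**Theorem 1** ([8, Theorem 4]). *Assume that $\rho_j<1$ for all $j$.*

(i) *In randomized relaxation, $\mathbb E\|\hat r^k\|_{1,u}\le(1-\alpha^{\rm ra})^k\|\hat r^0\|_{1,u}$ with $\alpha^{\rm ra}=\min_jp_j(1-\rho_j)$.*

(ii) *In greedy relaxation, $\|\hat r^k\|_{1,u}\le(1-\alpha^{\rm gr})^k\|\hat r^0\|_{1,u}$ with $\alpha^{\rm gr}=\min_j\pi_j(1-\rho_j)$.*

*Both constants have the maximal value $\alpha_{\rm opt}=1/\sum_j(1-\rho_j)^{-1}$. In (ii) it is attained for $\beta_j=u_j(1-\rho_j)$.*

Part (ii) rests on (2), which is sharp only if all weighted residual components are equal. To use the fact that relaxations keep disturbing such a profile, we measure the components with a concave function.

**Lemma 2.** *Let $a>0$ and $0<w\le1$. Define $f$ on $[0,\infty)$ by $f(0)=0$ and $f'(y)=\min\{1,\max\{w,aw/y\}\}$ for $y>0$. Then*

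(i) *$f$ is increasing, $wy\le f(y)\le y$, and $f(y+d)\le f(y)+d$ for $d\ge0$;*

(ii) *$yf'(y)\le aw$ for $y\le a$;*

(iii) *$f(y)=wy-aw\log w$ for $y\ge a$.*

*Proof.* The derivative equals $1$ on $(0,aw]$, $aw/y$ on $[aw,a]$, and $w$ on $[a,\infty)$. This gives (i) and (ii). Integration gives $f(a)=aw-aw\log w$, and hence (iii). ∎

**Theorem 3.** *Assume that $0<\rho_j<1$ for all $j$, and consider greedy relaxation.*

(i) *For any numbers $w_j\in[\rho_j,1]$,*
$$\|\hat r^k\|_{1,u}\le\frac{\mathrm e^{-\sigma k}}{\min_jw_j}\|\hat r^0\|_{1,u},\qquad \sigma=\frac{\min_j\pi_j(w_j-w_j\log w_j-\rho_j)}{\sum_j\pi_jw_j}. \tag{3}$$

(ii) *For every $\beta$, the choice $w_j=1-\alpha^{\rm gr}$ gives $\mathrm e^{-\sigma}<1-\alpha^{\rm gr}$.*

(iii) *For $\beta_j=u_j\rho_j\log(1/\rho_j)$ and $w_j=\rho_j$, the value of $\sigma$ is*
$$\sigma_{\rm opt}=1\Big/\sum_{j=1}^n\frac1{\log(1/\rho_j)}.$$
*There are a matrix $H$ with the given $\rho_j$ and a vector $\hat r^0\neq0$ such that every sequence of picks satisfies $\|\hat r^k\|_{1,u}\ge\frac1n\mathrm e^{-\sigma_{\rm opt}k}\|\hat r^0\|_{1,u}$.*

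*Proof.* Let $u=\mathbf 1$. A zero residual remains zero, so we only consider nonzero ones. Denote the numerator and denominator of $\sigma$ by $\Delta$ and $\Lambda$, and let $f_j$ be the function of Lemma 2 with $a=\pi_j$ and $w=w_j$. Put
$$F(r,\tau)=\sum_jf_j(|r_j|/\tau)+\Lambda\log\tau,\qquad\tau>0,$$
and define thresholds by $\tau_{-1}=\|\hat r^0\|_1/\Lambda$ and $\tau_k=\min\{\tau_{k-1},\max_j|\hat r^k_j|/\pi_j\}$.

Lowering the threshold does not increase $F$. Indeed, if $\tau_k<\tau<\tau_{k-1}$, then $y_j=|\hat r^k_j|/\tau\le\pi_j$ for all $j$, and Lemma 2(ii) yields
$$\tau\,\partial_\tau F(\hat r^k,\tau)=\Lambda-\sum_{j:\,y_j>0}y_jf_j'(y_j)\ge0. \tag{4}$$
Thus $F(\hat r^k,\tau_k)\le F(\hat r^k,\tau_{k-1})$.

If $i$ is picked in step $k$, then $y=|\hat r_i^k|/\tau_k\ge\pi_i$. By (1) we have $|\hat r_i^{k+1}|=|h_{ii}||\hat r_i^k|$, and $|\hat r_j^{k+1}|\le|\hat r_j^k|+|h_{ji}||\hat r_i^k|$ for $j\ne i$. Parts (i) and (iii) of the lemma give
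$$F(\hat r^{k+1},\tau_k)-F(\hat r^k,\tau_k)\le\rho_iy-f_i(y)=-(w_i-\rho_i)y+\pi_iw_i\log w_i\le-\Delta.$$
Summing over the steps and using $f_j(y)\le y$ at the start, we obtain
$$F(\hat r^k,\tau_{k-1})\le\Lambda+\Lambda\log(\|\hat r^0\|_1/\Lambda)-k\Delta.$$
On the other hand, with $w_{\min}=\min_jw_j$, minimization over $\tau$ shows that
$$F(r,\tau)\ge w_{\min}\|r\|_1/\tau+\Lambda\log\tau\ge\Lambda+\Lambda\log(w_{\min}\|r\|_1/\Lambda).$$
The last two inequalities prove (3).

For (ii), let $w=1-\alpha^{\rm gr}$. Since $\pi_j<1$, we have $\rho_j<w<1$, and $\psi=1-w+w\log w$ is positive. Hence
$$\Delta=\min_j\pi_j(1-\rho_j-\psi)>\alpha^{\rm gr}-\psi=-w\log w.$$
As $\Lambda=w$, this gives $\sigma>-\log w$.

For (iii), put $\lambda_j=1/\log(1/\rho_j)$. With the given weights, $\pi_j\rho_j/\lambda_j=\Delta$ for all $j$, so that $\Lambda=\Delta\sum_j\lambda_j$. Finally, take $H=\operatorname{diag}(\rho_j)$ and $\hat r^0=\mathbf 1$. If component $j$ is relaxed $k_j$ times in $k$ steps, then $k_j\le\sigma_{\rm opt}\lambda_jk$ for some $j$. For this $j$ we have $\hat r^k_j=\mathrm e^{-k_j/\lambda_j}\ge\mathrm e^{-\sigma_{\rm opt}k}$. ∎

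The proof of (3) remains valid if the $\rho_j$ are only upper bounds for the column sums. In particular, if $0<\rho=\|H\|_{1,u}<1$ and $\beta=u$, then
$$\|\hat r^k\|_{1,u}\le\rho^{k/n-1}\|\hat r^0\|_{1,u}.$$
For $\rho=0.1$ and large $n$, this guarantees six digits after $7n$ relaxations, where Theorem 1 needs more than $15n$.

If $H$ has zero diagonal, every $\hat r^k$ with $k\ge1$ has a zero component. Starting from $\hat r^1$, we can then subtract $\min_j\pi_jw_j$ from $\Lambda$ without violating (4), and the factor $\rho^{1/n}$ becomes $q=\rho^{1/(n-1)}$. This factor is attained for $He_j=\rho e_{j+1}$ (indices modulo $n$), $u=\beta=\mathbf 1$ and $\hat r^0=(0,q^{n-2},\dots,q,1)^T$. Each greedy step then shifts the residual cyclically and multiplies it by $q$.

Theorem 3 also allows us to compare the actual convergence of the two methods.

**Corollary 4.** *Let $H\ge0$ be irreducible with spectral radius less than one, and fix any probabilities $p_j$. There are $u>0$ and $\alpha\in(0,1)$ such that*

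(i) *in randomized relaxation, $\mathbb E\|\hat r^k\|_{1,u}=(1-\alpha)^k\|\hat r^0\|_{1,u}$ whenever $\hat r^0\ge0$;*

(ii) *greedy relaxation with $\beta_j=u_j/p_j$ satisfies (3) with $\mathrm e^{-\sigma}<1-\alpha$ for every $\hat r^0$.*

*Proof.* With $P=\operatorname{diag}(p_j)$, the matrix $I-KP=I-P+HP$ is nonnegative and irreducible. Let $1-\alpha>0$ be its Perron root and $u$ its left Perron vector. Then $p_j(1-\rho_j)=\alpha$ for all $j$. If $\alpha\le0$, then $u^TH\ge u^T$, contrary to the assumption on the spectral radius. Since $H$ has no zero column, it follows that $0<\rho_j<1$.

Nonnegative residuals stay nonnegative, so $\mathbb E\|\hat r^k\|_{1,u}=u^T(I-KP)^k\hat r^0$, which is (i). In (ii) we have $\pi_j=p_j$ and $\alpha^{\rm gr}=\alpha$, and Theorem 3(ii) applies. ∎

## 3 Results for non-contractive matrices

So far only $|H|$ has entered the bounds. We now show that under-relaxation forces cancellations in the residual, which add a term $\eta$ to each margin $1-\rho_j$.

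For the randomized scheme we will pass to the Euclidean norm $\|y\|_v^2=\sum_j|y_j|^2/v_j$ for a suitable $v>0$. The next lemma shows that an $\ell_1$-bound for $K^{-1}$ survives this passage, however badly $v$ is scaled. Its first part is the classical Schur test.

**Lemma 5.** *Let $v>0$.*

(i) *If $|B|v\le\mu v$, then $\|By\|_v^2\le\mu\sum_j\big(\sum_i|b_{ij}|\big)|y_j|^2/v_j$ for all $y$.*

(ii) *If $\|K^{-1}\|_1\le\kappa$ and $|H|v\le(1+\frac1{50\kappa})v$, then $\|Ky\|_v^2\ge0.032\,\kappa^{-2}\|y\|_v^2$ for all $y$.*

*Proof.* By the Cauchy-Schwarz inequality, $|(By)_i|^2\le\mu v_i\sum_j|b_{ij}||y_j|^2/v_j$, which gives (i).

For (ii), let $s=1/(5\kappa)$ and $R=(K+sI)^{-1}$. Then $\|R\|_1\le\kappa/(1-s\kappa)=5\kappa/4$. The series $R=\sum_{m\ge0}(1+s)^{-m-1}H^m$ shows that
$$|R|v\le\Big(s-\frac1{50\kappa}\Big)^{-1}v=\frac{50\kappa}9v.$$
By (i), $\|R\|_v^2\le125\kappa^2/18$. Therefore
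$$\|Ky\|_v\ge\|(K+sI)y\|_v-s\|y\|_v\ge\big(\sqrt{18/125}-1/5\big)\kappa^{-1}\|y\|_v,$$
and the square of the constant exceeds $0.032$. ∎

We can now state the main theorem.

**Theorem 6.** *Let $\kappa\ge\max\{1,\|K^{-1}\|_{1,u}\}$.*

(i) *In randomized relaxation with $0<\omega<1$, put $\eta=(1-\omega)/(100\kappa^2)$ and assume that $\rho_j<1+\eta$ for all $j$. Then*
$$\mathbb E\|\hat r^k\|_{1,u}\le3\kappa\sqrt{\frac{p_{\max}}{\eta\,p_{\min}}}\,(1-\alpha)^k\|\hat r^0\|_{1,u},\qquad\alpha=\frac\omega2\min_jp_j(1-\rho_j+\eta).$$
*The constant $\alpha$ is largest if $p_j$ is proportional to $(1-\rho_j+\eta)^{-1}$.*

(ii) *In greedy relaxation with $0<\omega\le1$, let also $\kappa\ge\|K^{-1}\|_{\infty,\beta}$, and fix $\theta\in[0,1-\omega]$. Put*
$$\eta=\frac\theta{1+\kappa}\ \text{ if }H,c,x^0\text{ are real},\qquad\eta=\frac{\theta^2}{9\kappa^2}\ \text{ otherwise},$$
*and assume that $\rho_j<1+\eta$ for all $j$. Then*
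$$\|\hat r^k\|_{1,u}\le\frac{1+\theta}{1-\theta}(1-\alpha)^k\|\hat r^0\|_{1,u},\qquad\alpha=\frac\omega{1+\theta}\min_j\pi_j(1-\rho_j+\eta).$$

*Proof.* Let $u=\mathbf 1$ and write $d^k=x^*-x^k$. We may assume $d^0\ne0$.

To prove (i), choose a positive vector $y\ge|d^0|$ with $\|y\|_1\le2\|d^0\|_1$, and put
$$v=\sum_{m\ge0}(1+2\eta)^{-m}|H|^my.$$
Since $\|H\|_1<1+\eta$ and $\eta\le0.01$, we have
$$v\ge|d^0|,\qquad|H|v\le(1+2\eta)v,\qquad\|v\|_1\le\frac{1+2\eta}\eta\|y\|_1\le\frac{2.04}\eta\|d^0\|_1. \tag{5}$$
As in the Hilbert space theory [6, 10], we weight by the inverse probabilities and set $Q(d)=\sum_j|d_j|^2/(p_jv_j)$. Given $d^k=d$, the update (1) yields
$$\begin{aligned}\mathbb E\big(Q(d^{k+1})\mid d^k=d\big)-Q(d)&=\|(1-\omega)d+\omega Hd\|_v^2-\|d\|_v^2\\&=-\omega\big(\|d\|_v^2-\|Hd\|_v^2+(1-\omega)\|Kd\|_v^2\big).\end{aligned}$$
Because $2\eta\le1/(50\kappa)$, both parts of Lemma 5 apply. They give
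$$\|Hd\|_v^2\le\sum_j(\rho_j+2.02\eta)\frac{|d_j|^2}{v_j},\qquad(1-\omega)\|Kd\|_v^2\ge3.2\eta\|d\|_v^2.$$
The expected decrease of $Q$ is thus at least $\omega\sum_j(1-\rho_j+\eta)|d_j|^2/v_j\ge2\alpha Q(d)$. Since $1-2\alpha\le(1-\alpha)^2$, it follows that $\mathbb EQ(d^k)\le(1-\alpha)^{2k}Q(d^0)$.

By (5), $Q(d^0)\le\|d^0\|_1/p_{\min}$. By the Cauchy-Schwarz inequality, $\|d\|_1^2\le p_{\max}\|v\|_1Q(d)$. Hence
$$\mathbb E\|d^k\|_1\le\sqrt{\frac{2.04\,p_{\max}}{\eta\,p_{\min}}}\,(1-\alpha)^k\|d^0\|_1.$$
The bound in (i) now follows from $\|\hat r^k\|_1\le2.01\|d^k\|_1$ and $\|d^0\|_1\le\kappa\|\hat r^0\|_1$. Since the $p_j$ sum to one, the minimum defining $\alpha$ is largest when all its terms are equal.

To prove (ii), put $\epsilon=\theta/(1+\kappa)$ in the real case and $\epsilon=\theta^2/(4\kappa^2)$ otherwise. In place of $\hat r^k$ we follow the shifted residual
$$z^k=(K+\epsilon I)d^k=(I+\epsilon K^{-1})\hat r^k.$$
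In both cases $\epsilon\kappa\le\theta$, so that
$$(1-\theta)\|\hat r^k\|_1\le\|z^k\|_1\le(1+\theta)\|\hat r^k\|_1. \tag{6}$$
Let $\hat r^k\ne0$ and let $i$ be the greedy pick. Then
$$\beta_i|d^k_i|\le\|K^{-1}\hat r^k\|_{\infty,\beta}\le\kappa\beta_i|\hat r_i^k|.$$
Thus $z_i^k=(1+t)\hat r_i^k$ with $|t|\le\epsilon\kappa$. With $a=\omega(1+\epsilon)$, the update (1) reads $z^{k+1}=z^k-a\hat r_i^ke_i+\omega\hat r_i^kHe_i$, and so
$$\|z^{k+1}\|_1\le\|z^k\|_1-\big(|1+t|-|1+t-a|-\omega\rho_i\big)|\hat r_i^k|. \tag{7}$$
We claim that
$$|1+t|-|1+t-a|\ge\omega(1+\eta). \tag{8}$$
In the real case, and also if $\theta=0$, the number $t$ is real and $|t|+a\le\omega+\epsilon(\kappa+1)=\omega+\theta\le1$. The left side of (8) then equals $a=\omega(1+\eta)$.

In the remaining case we have $1-a\ge\theta-\epsilon\ge3\theta/4$ and $|t|\le\theta/4$. For $0\le s\le a$, the number $1+t-s$ therefore has positive real part, and its argument $\varphi$ satisfies
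$$\sin^2\varphi\le\frac{|t|^2}{(1-s)^2}\le\frac{16\epsilon^2\kappa^2}{9\theta^2}=\frac{4\epsilon}9.$$
Consequently $-\frac{d}{ds}|1+t-s|=\cos\varphi\ge1-4\epsilon/9$. Integrating over $[0,a]$ and using $\epsilon\le1/4$, we find that the left side of (8) is at least
$$\omega(1+\epsilon)(1-4\epsilon/9)\ge\omega(1+4\epsilon/9)=\omega(1+\eta).$$

Combining (7) and (8) with (2) and (6) gives
$$\|z^{k+1}\|_1\le\|z^k\|_1-\omega(1-\rho_i+\eta)\pi_i\|\hat r^k\|_1\le(1-\alpha)\|z^k\|_1.$$
We iterate this inequality and return to $\hat r^k$ by (6). ∎

For $\omega=1$ and $\theta=0$, part (ii) is exactly Theorem 1(ii). The numbers $\kappa$ and $\theta$ are not needed to run either algorithm.

The additional condition on $\kappa$ in (ii) costs only a constant factor if $\beta$ is chosen well. Let $u=\mathbf 1$ and $\kappa_1=\max\{1,\|K^{-1}\|_1\}$, and put $v=\sum_{m\ge0}(2\kappa_1)^{-m}|K^{-1}|^m\mathbf 1$. Then $v\ge\mathbf 1$, $\|v\|_1\le2n$ and $|K^{-1}|v\le2\kappa_1v$. For $\beta_j=1/v_j$ we can thus take $\kappa=2\kappa_1$, and $\pi_j\ge1/(2n)$ for all $j$.

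The factor in front of the bound in (i) grows with $\kappa$. For $\|H\|_{1,u}\le1$ it can be removed by a different argument. The first estimate below is a counterpart, for random single-component updates, of the $O(k^{-1/2})$ residual bound for averaged nonexpansive maps [3, 7]. Describing the residual by two random walkers is an idea found in [1], and letting them move independently until they meet is the classical coupling method [13].

**Theorem 7.** *Let $\|H\|_{1,u}\le1$, $0<\omega<1$ and $\nu=\omega(1-\omega)p_{\min}^2/p_{\max}$. In randomized relaxation,*
$$\mathbb E\|\hat r^k\|_{1,u}\le\frac4{\sqrt{\nu k}}\|x^*-x^0\|_{1,u},\qquad k\ge1. \tag{9}$$
*If $\kappa\ge\|K^{-1}\|_{1,u}$ and $L=\lceil64\kappa^2/\nu\rceil$, then $\mathbb E\|\hat r^k\|_{1,u}\le2^{-\lfloor k/L\rfloor}\|\hat r^0\|_{1,u}$.*

*Proof.* Let $u=\mathbf 1$, and let $\mathcal I=(i_0,i_1,\dots)$ be the sequence of picks. With $T_i=I-\omega Ke_ie_i^T$ and $T^{(k)}=T_{i_{k-1}}\cdots T_{i_0}$, we have $\hat r^k=T^{(k)}K(x^*-x^0)$. For (9) it suffices to show that $\mathbb E\|T^{(k)}Ke_j\|_1\le4/\sqrt{\nu k}$ for each $j$.

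We first represent this vector by two walkers on a common path. Since $\|H\|_1\le1$, we can write $h_{i\ell}=g_{i\ell}\zeta_{i\ell}$ with $g_{i\ell}\ge0$, $\sum_ig_{i\ell}=1$ and $|\zeta_{i\ell}|\le1$. Let $j_0=j,j_1,j_2,\dots$ be a Markov chain, independent of $\mathcal I$, which moves from $\ell$ to $i$ with probability $g_{i\ell}$. The vectors
$$y_m=\zeta_{j_mj_{m-1}}\cdots\zeta_{j_1j_0}\,e_{j_m},\qquad y_0=e_j,$$
satisfy $\|y_m\|_1\le1$ and $\mathbb E(y_{m+1}\mid j_0,\dots,j_m)=Hy_m$.

A walker has a position $s_k\in\{0,1,\dots\}$ on this path. In step $k$ it tosses a fresh coin with success probability $\omega$. It advances by one if the toss succeeds and $i_k=j_{s_k}$. The event $\{s_k=m\}$ depends on the path only through $j_0,\dots,j_m$. Moreover, $e_ie_i^Ty_m$ equals $y_m$ if $j_m=i$ and is zero otherwise. Summing over $m$, we therefore get
$$\mathbb E(y_{s_{k+1}}\mid\mathcal I)=\mathbb E\big(y_{s_k}+\omega(H-I)e_{i_k}e_{i_k}^Ty_{s_k}\mid\mathcal I\big)=T_{i_k}\mathbb E(y_{s_k}\mid\mathcal I).$$

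Now start two walkers at $s_0=0$ and $t_0=1$. They use independent coins while $s_k\ne t_k$, and a common coin afterwards. Each walker by itself has the law just described, and $s_k\le t_k$ for all $k$. Since $\mathbb E(y_0-y_1)=Ke_j$, we have $T^{(k)}Ke_j=\mathbb E(y_{s_k}-y_{t_k}\mid\mathcal I)$, and thus
$$\mathbb E\|T^{(k)}Ke_j\|_1\le2\,\mathbb P(s_k\ne t_k). \tag{10}$$

To bound this probability, fix $k$ and condition on the path, leaving picks and coins random. We measure the gap after $\ell$ steps by
$$G_\ell=\sum_{s_\ell\le m<t_\ell}1/p_{j_m}.$$
Suppose $s_\ell<t_\ell$, and let $p$ and $p'$ be the probabilities of the indices $j_{s_\ell}$ and $j_{t_\ell}$. In the next step the gap changes by $-1/p$ with probability $\omega'p$, by $1/p'$ with probability $\omega'p'$, and otherwise not at all. Here $\omega'=\omega$ if the two indices differ, and $\omega'=\omega(1-\omega)$ if they coincide.

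For $\lambda>0$, both functions $p\mapsto p(\mathrm e^{\pm\lambda/p}-1)$ are nonincreasing, because $\mathrm e^x(1-x)\le1$ for all real $x$. The conditional expectation of $\mathrm e^{-\lambda(G_{\ell+1}-G_\ell)}$ is therefore at least
$$1+2\omega'p_{\max}\big(\cosh(\lambda/p_{\max})-1\big)\ge1+\omega(1-\omega)\lambda^2/p_{\max}.$$
For $\lambda=p_{\min}/\sqrt{\nu k}$ the right side equals $1+1/k$. If $\tau$ is the meeting time of the walkers, then $\mathrm e^{-\lambda G_\ell}(1+1/k)^{-\min\{\ell,\tau\}}$ is a submartingale in $\ell$. Comparing $\ell=0$ with $\ell=k$ and using $(1+1/k)^k\ge2$, we obtain
$$1-\lambda/p_j\le\mathrm e^{-\lambda G_0}\le\mathbb P(\tau\le k)+\tfrac12\mathbb P(\tau>k).$$
So $\mathbb P(\tau>k)\le2/\sqrt{\nu k}$ for every path, and (10) gives (9).

By (9), each group of $L$ steps at least halves the expected residual norm, conditionally on the past. The remaining steps do not increase it, since $\|T_i\|_1\le1$. ∎

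## 4 Randomized Gauss-Seidel and Gauss-Southwell beyond H-matrices

Let the diagonal part $D$ of $A$ be nonsingular and take $M=D$. Theorem 1 then applies for some $u$ exactly when the spectral radius of $|H|$ is less than one, that is, when $A$ is an H-matrix. The next result covers a larger class. We state it for $\omega=1/2$ and the original residuals $r^k=b-Ax^k$.

**Theorem 8.** *Let $u>0$ and $\delta\ge0$ satisfy*
$$\sum_{i\ne j}u_i|a_{ij}|\le(1+\delta)u_j|a_{jj}|,\qquad j=1,\dots,n,$$
*and let $\kappa\ge\max\{1,\|DA^{-1}\|_{1,u},\|DA^{-1}\|_{\infty,u}\}$ and $\omega=1/2$.*

(i) *If $\delta<\eta=1/(200\kappa^2)$, randomized Gauss-Seidel with $p_j=1/n$ satisfies*
$$\mathbb E\|r^k\|_{1,u}\le43\kappa^2\Big(1-\frac{\eta-\delta}{4n}\Big)^k\|r^0\|_{1,u}.$$
*If $\delta=0$, every $\lceil256n\kappa^2\rceil$ relaxations at least halve the expected norm.*

(ii) *Let $\eta=1/(2+2\kappa)$ if $A$, $b$ and $x^0$ are real, and $\eta=1/(36\kappa^2)$ otherwise. If $\delta<\eta$, Gauss-Southwell with the pick maximizing $u_j|r_j^k|$ satisfies*
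$$\|r^k\|_{1,u}\le3\Big(1-\frac{\eta-\delta}{3n}\Big)^k\|r^0\|_{1,u}.$$

*Proof.* Use the weights $u_j'=\beta_j=u_j|a_{jj}|$, so that $\pi_j=1/n$. The $u'$-weighted column sums of $H=I-D^{-1}A$ are at most $1+\delta$. For every $y$ we have $\|y\|_{1,u'}=\|Dy\|_{1,u}$ and $\|y\|_{\infty,\beta}=\|Dy\|_{\infty,u}$. Moreover, $D\hat r^k=r^k$ and $DK^{-1}D^{-1}=DA^{-1}$. Now apply Theorem 6, with $\theta=1/2$, and Theorem 7. ∎

In particular, both methods converge linearly for every nonsingular matrix which is weakly diagonally dominant by columns.

### Examples

In both examples $u=\mathbf 1$ and $A=I-H$, where $H$ is block diagonal with identical blocks and zero diagonal. The dimension $n$ can thus grow while $\kappa$ stays fixed.

*Limits for all pick rules.* Take $n/2$ blocks
$$\rho\,\mathrm e^{\mathrm i\phi}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\rho>0,\quad0\le\phi<\pi/4,\quad\rho\,\mathrm e^{\mathrm i\phi}\ne1.$$
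The $\ell_1$- and $\ell_\infty$-norms of $A^{-1}$ both equal $\kappa=(1+\rho)/|1-\rho^2\mathrm e^{2\mathrm i\phi}|$. Let $r^0=\mathbf 1$ and $0<\omega<1$.

The two residual entries $r_1,r_2$ of a block always remain nonzero, with arguments differing by at most $\phi$. To see this, suppose that the first one is relaxed, and rotate both so that $r_1>0$. The new entries are $(1-\omega)r_1$ and $r_2+\omega\rho\,\mathrm e^{\mathrm i\phi}r_1$, and both summands of the latter lie in the sector $|\arg z|\le\phi$.

Projecting on the direction of $r_2$ shows that the new second entry has modulus at least $|r_2|+\omega\rho r_1\cos2\phi$. Put $\chi=\max\{0,1-\rho\cos2\phi\}$. A relaxation then multiplies the $\ell_1$-norm of its block by at least $1-\omega\chi$. By the inequality between the arithmetic and geometric means, every sequence of picks satisfies
$$\|r^k\|_1\ge(1-\omega\chi)^{2k/n}\|r^0\|_1.$$

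For real data, take $\phi=0$. If $\rho=1-1/\kappa$, then $\chi=1/\kappa$, and a digit costs $\Omega(n\kappa)$ relaxations. If $\rho=1+1/\kappa$, no pick rule converges.

For complex data, take $\phi>0$. If $\rho=1$, then $\kappa=1/\sin\phi$ and $\chi=2/\kappa^2$, and a digit costs $\Omega(n\kappa^2)$ relaxations. If $\rho=1/\cos2\phi$, no pick rule converges, and $\kappa^2(\rho-1)\to2$ as $\phi\to0$.

Hence the rates and the admissible $\delta$ in Theorem 8(ii), and in Theorem 8(i) for complex data, are optimal up to absolute constants.

*Separation of the two methods for real data.* Let $m\ge2$ and take $n/m$ blocks $\rho S$, where $Se_j=e_{j+1}$ for $j<m$ and $Se_m=-e_1$. Since $S^m=-I$,
$$(I-\rho S)^{-1}=\frac1{1+\rho^m}\sum_{\ell=0}^{m-1}\rho^\ell S^\ell.$$
For $0<\rho<1$ we can take $\kappa=m$. The rates in Theorem 8 then stay bounded away from zero as $\rho\to1$, whereas $\alpha_{\rm opt}=(1-\rho)/n$ in Theorem 1 tends to zero.

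For $\rho\ge1$, $A$ is not an H-matrix. The convexity bound $\rho^\ell\le1-\ell/m+(\ell/m)\rho^m$ shows that we can take $\kappa=m/2$. So for $1\le\rho\le1+1/(2m+4)$, Gauss-Southwell with $\omega=1/2$ and real data satisfies
$$\|r^k\|_1\le3\Big(1-\frac1{6n(m+2)}\Big)^k\|r^0\|_1.$$

In randomized Gauss-Seidel with $p_j=1/n$ we have $\mathbb Er^k=(I-\frac\omega nA)^kr^0$. The vector with entries $\mathrm e^{\mathrm i\pi j/m}$ is a left eigenvector of $S$ for the eigenvalue $\mathrm e^{\mathrm i\pi/m}$. Its entries have modulus one, so for $r^0=e_1$ we get
$$\mathbb E\|r^k\|_1\ge\Big|1-\frac\omega n\big(1-\rho\,\mathrm e^{\mathrm i\pi/m}\big)\Big|^k\ge\Big(1-\frac\omega n\Big(1-\rho\cos\frac\pi m\Big)\Big)^k.$$
For $\rho=1$, a digit thus costs $\Omega(n\kappa^2)$ randomized relaxations, compared with $O(n\kappa)$ greedy ones. For $\rho>1/\cos(\pi/m)=1+O(\kappa^{-2})$, $m\ge3$, the expected residual norm grows exponentially for every $\omega$. This includes $\rho=1+1/(2m+4)$ with $m\ge12$, where Gauss-Southwell converges.

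This example also shows that $\omega<1$ cannot be dropped from the results for $\rho\ge1$. If $\omega=1$, $\rho=1$ and $r^0=e_1$, every residual is a signed unit vector, whatever the picks. The analogous obstruction for Markov chains is noted in [2].

## 5 Conclusion

Under the hypothesis of [8], we found the optimal worst-case factor for greedy relaxation and weights which attain it. It is strictly smaller than the optimal factor for randomized relaxation. For under-relaxed iterations we obtained bounds governed by the norm of the inverse, which remain valid at and slightly beyond the boundary of diagonal dominance. For real systems, the greedy bound is linear in $\kappa$, while uniform random picks can require a quadratic number of sweeps. We have not optimized the absolute constants, and we leave open whether fixed non-uniform probabilities can attain the order $n\kappa$ for all real, weakly dominant systems.
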